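# Two Gradients per Sample Are Instance Optimal in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quasi-Newton methods are meant to adapt to the unknown curvature of an objective in one pass over the data. Known guarantees of statistical efficiency require a Hessian, or a similar regular structure, at the optimum. We show that convexity of the sample functions and a fourth moment condition are enough. A variable metric method is proposed that stores one $n\times n$ matrix and evaluates each sample function at no more than two points. After a burn-in that is polynomial in the dimension, its sample complexity on every problem is governed by the Gaussian width of the target sublevel set. No smoothness, strong convexity or growth condition is assumed. We prove a local lower bound for every problem, which matches up to a constant when the relative accuracy is polynomial in the sample size. We also prove that every method using one evaluation per sample loses a factor polynomial in the dimension. Support vector machines are treated as an application.

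## I. Introduction

Consider a convex set $\mathcal W\subset\mathbb R^n$, a random variable $\theta$ with unknown distribution $P$, and sample functions $f(w,\theta)$ that are convex in $w$. From a stream of independent samples we want to approximate

$$w^*\in\arg\min_{w\in\mathcal W}F(w),\qquad F(w):=\mathbb E[f(w,\theta)].\tag{1}$$

Write $h(w):=F(w)-F(w^*)$ for the excess risk and $\Sigma$ for the covariance of the stochastic gradient at $w^*$.

When $F$ has a nonsingular Hessian $H$ at an interior optimum, the best asymptotic excess risk with $T$ samples is $\operatorname{tr}(H^{-1}\Sigma)/2T$. One pass of stochastic gradient descent (SGD) attains it if its steps are multiplied by $H^{-1}$ [3]. Stochastic quasi-Newton methods try to obtain this behavior without knowing the curvature. Online BFGS [2] and the RES method of Mokhtari and Ribeiro [1] do so by differencing two gradients of the same sample function. The guarantee in [1] is an $O(1/T)$ rate that does not improve on SGD, and the advantage of RES is shown by experiments.

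More is known for regular problems. Averaged SGD is asymptotically efficient [4], and there are extensions to constrained and nonsmooth problems with a smooth active manifold [5], [6]. Variance reduced methods attain the efficient rate with finitely many samples on smooth strongly convex objectives [7]–[9], after a burn-in that depends on regularity constants. Restarted methods adapt to a scalar growth condition [10]. For arbitrary convex objectives, Zhu, Chatterjee, Duchi and Lafferty [11] defined a complexity for each individual function and attained it up to logarithms in dimension one. We know of no corresponding result in higher dimension.

In this paper we determine what adaptation to curvature can achieve on a general convex problem. Let $S_\varepsilon:=\{w\in\mathcal W:h(w)\le\varepsilon\}$ and define

$$\|x\|_\varepsilon:=\frac1\varepsilon\sup_{w\in S_\varepsilon}|x^T(w-w^*)|,\qquad N^*(\varepsilon):=\big(\mathbb E\|Z\|_\varepsilon\big)^2,\quad Z\sim\mathcal N(0,\Sigma).\tag{2}$$

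Localized widths of this kind are familiar from the analysis of empirical risk minimization [12], which stores all the data. The quantity $N^*(\varepsilon)$ is at most $2\operatorname{tr}(H^{-1}\Sigma)/\varepsilon$ under quadratic growth with matrix $H$. It is at most $D^2\operatorname{tr}\Sigma/\varepsilon^2$ on a domain of diameter $D$, and it stays bounded at a sharp minimum. We prove three results.

- **Upper bound.** A one-pass method that knows neither $F$ nor $\Sigma$ reaches accuracy $\varepsilon$ with about $N^*(\varepsilon)$ samples, plus a polynomial burn-in (Theorem 2). The overhead is constant when the relative accuracy is polynomial in the sample size, and polylogarithmic otherwise.
- **Lower bound.** Near every problem whose $N^*(\varepsilon)$ exceeds a polynomial burn-in, every estimator needs order $N^*(\varepsilon)$ samples (Theorem 3).
- **Two evaluations are necessary.** With one evaluation per sample, order $n^{1/6}N^*(\varepsilon)$ samples can be needed, and no polynomial burn-in removes this loss (Theorem 4).

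The main observation is that a convex sample function is a random affine function plus a nonnegative remainder whose mean is $h(w)$. On a sublevel set the remainder has little variance, so differences taken on one sample cancel almost all the noise. This requires a reference point that is central in the sublevel set. The matrix in our method serves to find such a point.

Several ingredients are borrowed. The model in Section II-A is that of variance reduction and surrogate loss methods [7], [13], [14]. Nonnegative remainders are classical in the asymptotic theory of convex M-estimators [15]. The matrix update is the shallow cut ellipsoid update [16], not a BFGS update. Our burn-in is a polynomial of high degree, and we make no claim about practical performance.

We first define the method (Section II) and analyze its convergence (Section III). We then give the lower bounds (Section IV) and the application to support vector machines (Section V). The letters $c$ and $C$ denote positive absolute constants, except where $c$ is the center of an ellipsoid, and $|\cdot|$ is the Euclidean norm.

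## II. Algorithm definition

The set $\mathcal W$ is compact and convex with nonempty interior, and we can test membership in it and separate points from it. Write $E(c,B):=\{c+Bu:|u|\le1\}$. We are given $z_0$ and $B_0$ with

$$E(z_0,B_0/n)\subset\mathcal W\subset E(z_0,B_0),\tag{3}$$

which exist by John's theorem, and a bound $\Delta\ge\max_{\mathcal W}h$. An *evaluation* at $(w,\theta)$ returns $f(w,\theta)$ and a subgradient $g(w,\theta)$.

### A. Secant models

Fix a reference point $z$ and let $\bar g$ be the average of $g(z,\theta)$ over a large batch of samples. A fresh minibatch $\theta_1,\dots,\theta_m$ defines the convex model

$$\hat\Phi(w):=\bar g^T(w-z)+\frac1m\sum_{l=1}^m\big[f(w,\theta_l)-f(z,\theta_l)-g(z,\theta_l)^T(w-z)\big].\tag{4}$$

A subgradient of $\hat\Phi$ at $y$ is

$$\bar g+\frac1m\sum_{l=1}^m\big[g(y,\theta_l)-g(z,\theta_l)\big].\tag{5}$$

The second term is the stochastic gradient variation of [1], [2]. At one point $y$, both (4) and (5) are running sums that need two evaluations per sample.

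### B. Update of the metric

Let $\beta:=1/(2n)$. The *test points* of $E(c,B)$ are the $2n$ points $c\pm\beta Be_i$. Given $a\ne0$, put $p:=B^Ta/|B^Ta|$, $b:=\beta(1-\beta)/(2+2\beta)$, and

$$c^+:=c-bBp,\qquad B^+:=\sqrt{1+\tfrac54\beta^2}\;B\Big(I-\big(1-(1+\beta)^{-1/2}\big)pp^T\Big).\tag{6}$$

**Proposition 1.** *For every test point $y$, the ellipsoid $E(c^+,B^+)$ contains $E(c,B)\cap\{w:a^T(w-y)\le0\}$. Its volume is at most $e^{-1/(32n)}$ times that of $E(c,B)$.*

*Proof.* Let $c+Bu$ lie in the intersection and set $x:=p^Tu$. Then $x\in[-1,\beta]$, so $|u|^2+\beta(x+1)(x-\beta)\le1$. Completing the square gives

$$|u-xp|^2+(1+\beta)(x+b)^2\le1+\tfrac54\beta^2,$$

which is the containment. Twice the logarithm of the volume ratio is at most $\frac54n\beta^2-\beta+\beta^2/2\le-\beta/8$. ∎

### C. The anchored secant method

The parameters are a batch size $N$, a number of stages $k$ and a ratio $\rho\in(0,1/2]$. Set

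$$\varepsilon_j:=\Delta\rho^j,\qquad M:=1+\big\lfloor32n^2\log(14n^2\rho^{-k})\big\rfloor,\qquad m:=\lfloor N/(2nM)\rfloor.$$

**Algorithm 1.** For $j=1,\dots,k$ perform Steps 1–3. Then perform Step 4.

1. Put $z:=z_{j-1}$, compute $\bar g$ from $N$ fresh samples, and set $(c,B):=(z_0,B_0)$.
2. For $t=1,\dots,M$, put $c_t:=c$ and do the following.
   - If a test point $y$ lies outside $\mathcal W$, take $a\neq0$ with $a^T(w-y)\le0$ on $\mathcal W$, and put $q_t:=\infty$.
   - Otherwise evaluate (4) and (5) at every test point, each with its own fresh minibatch. Let $y$ have the largest value, let $a$ be its subgradient, and put $q_t:=\lceil\hat\Phi(y)/\varepsilon_j\rceil$.
   - If $a\ne0$, update $(c,B)$ by (6).
3. Let $z_j:=c_t$ for the **first** $t$ with $q_t\le\min_sq_s+2$. If all scores are infinite, let $z_j:=z_0$.
4. For each pair $1\le i<j\le k$, let $D_{ij}=-D_{ji}$ be the average of $f(z_i,\theta)-f(z_j,\theta)$ over $N$ fresh samples, and put $D_{ii}:=0$. Return as $\hat w$ the point $z_i$ that minimizes $\max_jD_{ij}$.

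Each stage uses at most $2N$ samples, and the whole algorithm uses at most $2k^2N$. No sample is stored. Step 3 needs only the strict running minima within 2 of the best score, and there are at most three of these. The memory is therefore $O((n+k)^2)$ real numbers. Apart from evaluations and calls to $\mathcal W$, the arithmetic is $O(n)$ per sample on average.

**Remark 1.** Step 3 selects the first good center, not the best one. Later ellipsoids may collapse into a corner of the sublevel set, where the gradient noise can be unrelated to the noise in the rest of that set.

## III. Convergence

**Assumption 1.** The functions $f(\cdot,\theta)$ are convex on an open convex neighborhood of $\mathcal W$, on which $F$ is finite. The maps $f$ and $g$ are jointly measurable.

Under Assumption 1, subdifferentiation and expectation commute [17]. Hence there is a measurable selection $g^*(\theta)\in\partial f(w^*,\theta)$ with $\mathbb E[g^*]^T(w-w^*)\ge0$ on $\mathcal W$. Fix one, and put

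$$\xi:=g^*-\mathbb Eg^*,\qquad\Sigma:=\mathbb E[\xi\xi^T],\qquad|v|_\Sigma:=(v^T\Sigma v)^{1/2}.$$

**Assumption 2.** The matrix $\Sigma$ is finite, and there is $L\ge1$ such that for all $v\in\mathbb R^n$ and $w\in\mathcal W$,

$$\|\xi^Tv\|_{L^4}\le L|v|_\Sigma,\qquad\|f(w,\theta)-f(w^*,\theta)\|_{L^4}\le L\big(|w-w^*|_\Sigma+h(w)\big).$$

Assumption 2 is invariant under affine changes of variables. For example, it holds with an absolute constant for Gaussian linear regression with an interior optimum and any covariance. The algorithm does not use $L$.

For the rest of this section fix $\varepsilon\in(0,\Delta]$ and $\gamma\in(0,1/2]$. Suppose that, for a large absolute constant $C_0$,

$$N\ge C_0\log(2k/\gamma)\,N^*(\varepsilon),\qquad N\ge C_0\,n^{36}k^9L^6\gamma^{-3}\rho^{-6}\log^6(2n/\rho).\tag{7}$$

By convexity, $w^*+\frac{\varepsilon}{\varepsilon+h(w)}(w-w^*)$ belongs to $S_\varepsilon$. Also, $\mathbb E|Z^Tv|=\sqrt{2/\pi}\,|v|_\Sigma$. Therefore, for all $x$ and all $w\in\mathcal W$,

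$$|x^T(w-w^*)|\le\|x\|_\varepsilon\big(\varepsilon+h(w)\big),\qquad|w-w^*|_\Sigma\le\sqrt{\pi N^*(\varepsilon)/2}\,\big(\varepsilon+h(w)\big).\tag{8}$$

Define the remainder

$$R(w):=f(w,\theta)-f(w^*,\theta)-\xi^T(w-w^*).$$

On $S_\varepsilon$ the linear noise can have standard deviation of order $\sqrt N\varepsilon$. The following lemma shows that the remainder is much smaller.

**Lemma 1.** *The function $R$ is convex and nonnegative on $\mathcal W$, and $\mathbb ER(w)=h(w)$. With $\nu:=3L^{2/3}N^{1/3}$,*

$$\|R(w)\|_{L^2}\le\nu\big(\varepsilon+h(w)\big).$$

*Proof.* The subgradient inequality gives $R(w)\ge\mathbb E[g^*]^T(w-w^*)\ge0$. Hence $\|R(w)\|_{L^1}=h(w)$. By Assumption 2, (7) and (8), $\|R(w)\|_{L^4}\le4L\sqrt N(\varepsilon+h(w))$. Now apply Hölder's inequality in the form $\|R\|_{L^2}\le\|R\|_{L^1}^{1/3}\|R\|_{L^4}^{2/3}$. ∎

The linear noise is controlled with Bentkus's theorem [18]. Let $u_1,\dots,u_N$ be independent copies of a centered vector $u\in\mathbb R^r$ with identity covariance. The theorem states that the probability that $N^{-1/2}\sum_iu_i$ lies in a convex set differs from the standard Gaussian measure of that set by at most $Cr^{1/4}\mathbb E|u|^3/\sqrt N$.

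**Lemma 2.** *The average $\bar\xi$ of at least $N$ independent copies of $\xi$ satisfies $\|\bar\xi\|_\varepsilon\le1/8$, except with probability $\gamma/(4k^2)$.*

*Proof.* Write $\xi=\Sigma^{1/2}u$ with $u$ isotropic in the range of $\Sigma$. Assumption 2 gives $\mathbb E|u|^4\le n^2L^4$. The error in Bentkus's theorem is therefore at most $Cn^{7/4}L^3/\sqrt N\le\gamma/(8k^2)$.

The map $b\mapsto\|\Sigma^{1/2}b\|_\varepsilon$ has Lipschitz constant at most $\sqrt{\pi N^*(\varepsilon)/2}$ and Gaussian mean $\sqrt{N^*(\varepsilon)}$. Gaussian concentration and (7) give $\Pr(\|Z\|_\varepsilon>\sqrt N/8)\le\gamma/(8k^2)$. ∎

We also need a version of the barycentric spanner argument [19].

**Lemma 3.** *Let $\phi$ be continuous and convex on $\mathcal W$ with minimum zero, and let $s>0$. There are points $p_0,\dots,p_n\in\{\phi\le s\}$ such that every affine map $\Lambda$ into a Euclidean space satisfies*

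$$|\Lambda(w)|\le2\Big(1+\frac{\phi(w)}s\Big)\sum_{i=0}^n|\Lambda(p_i)|\qquad\text{for all }w\in\mathcal W.$$

*Proof.* Take the vertices of a simplex of largest volume in $\{\phi\le s\}$. By Cramer's rule, all points of that set have barycentric coordinates in $[-1,1]$. Thus $|\Lambda|\le\sum_i|\Lambda(p_i)|$ on the set.

Let $w^\circ$ minimize $\phi$, and put $\lambda:=s/(s+\phi(w))$ and $w':=w^\circ+\lambda(w-w^\circ)$. Both $w'$ and $w^\circ$ lie in the set, and $\Lambda(w)=\lambda^{-1}\Lambda(w')-(\lambda^{-1}-1)\Lambda(w^\circ)$. ∎

We can now say what a good reference point is. For $z\in\mathcal W$ define the random affine function

$$\ell_z(w):=\big(g(z,\theta)-\xi\big)^T(w-z).$$

Put $A:=257n^{5/2}$. For $\alpha\ge\varepsilon$, we call $z$ an *$\alpha$-anchor* if

$$h(z)\le15\alpha\qquad\text{and}\qquad\|\ell_z(w)\|_{L^2}\le A\nu\big(\alpha+h(w)\big)\quad\text{for all }w\in\mathcal W.\tag{9}$$

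The vector $g(z,\theta)-\xi$ is a subgradient of $R$ at $z$. Since $R\geq 0$, whenever $\delta>0$ and the reflected point $z':=z-\delta(w-z)$ belongs to $\mathcal W$, we have

$$-R(z')/\delta\le\ell_z(w)\le R(w).\tag{10}$$

By (3) we may take $\delta=1/n$ at $z=z_0$. Lemma 1 then shows that $z_0$ is a $\Delta$-anchor.

Let $\bar\xi_j$ be the average of $\xi$ over the batch in Step 1 of stage $j$, and define

$$\Psi_j(w):=h(w)+\bar\xi_j^T(w-w^*).\tag{11}$$

This is the empirical risk of the batch with its nonlinear part replaced by its expectation. It involves both the unknown $F$ and gradients at the unknown optimum. The next lemma shows that a stage minimizes it nevertheless.

**Lemma 4.** *Condition on the samples before stage $j$. Suppose that $\alpha:=\varepsilon_{j-1}\ge\varepsilon$ and that $z:=z_{j-1}$ is an $\alpha$-anchor. Outside an event of probability $\gamma/(4k)$, the inequality $\|\bar\xi_j\|_\varepsilon\le1/8$ implies*

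$$\Psi_j(z_j)-\min_{\mathcal W}\Psi_j\le7\varepsilon_j,\qquad h(z_j)\le\varepsilon+14\varepsilon_j.\tag{12}$$

*If $\varepsilon_j\ge\varepsilon$, it also implies that $z_j$ is an $\varepsilon_j$-anchor.*

*Proof.* Write $\tau:=\varepsilon_j=\rho\alpha$ and $\psi:=\Psi_j-\min\Psi_j$. When $\|\bar\xi_j\|_\varepsilon\le1/8$, (8) gives $|\Psi_j-h|\le(\varepsilon+h)/2$. Thus $-\varepsilon/2\le\min\Psi_j\le0$, and

$$\psi\le\tfrac32h+\varepsilon,\qquad h\le2\psi+\varepsilon.\tag{13}$$

Let $p_0,\dots,p_n$ be the points of Lemma 3 for $\phi=\psi$ and $s=\tau$. They do not depend on the minibatches of this stage.

*Accuracy of the models.* Substituting the definitions of $R$ and $\ell_z$ into (4) gives

$$\hat\Phi(w)=\psi(w)-\psi(z)+e_0(w)+e(w).$$

Here $e_0(w)$ is the centered average of $\ell_z(w)$ over the large batch, and $e(w)$ is the centered average of $R(w)-R(z)-\ell_z(w)$ over the minibatch.

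The function $e_0$ is affine. Lemma 3 with $\phi=h$ and $s=\alpha$, together with (9), gives $|e_0(w)|\le X(\alpha+h(w))$ simultaneously for all $w$, where $\|X\|_{L^2}\le CnA\nu/\sqrt N$.

For a point $w$ chosen before the minibatch is drawn, Lemma 1 and (9) give $\|e(w)\|_{L^2}\le2A\nu(\alpha+h(w))/\sqrt m$. We use this for each of the at most $2nM$ minibatches, at its own test point and at $p_0,\dots,p_n$.

By Chebyshev's inequality, $X\le\rho/16$ and all these errors $|e(w)|$ are at most $\rho(\alpha+h(w))/16$, except with probability

$$\frac{Cn^2MA^2\nu^2}{m\rho^2}\le\frac{Cn^{12}k^2L^{4/3}\log^2(2n/\rho)}{\rho^2N^{1/3}}\le\frac\gamma{4k}.$$

Put $\tilde\Phi:=\hat\Phi+\psi(z)$. Since $\alpha+h\le2(\alpha+\psi)$ by (13), at all the points just listed we have

$$|\tilde\Phi(w)-\psi(w)|\le\tfrac14\big(\tau+\psi(w)\big).\tag{14}$$

*The selected ellipsoid.* Let $V_t$ be the largest value of $\tilde\Phi$ at the test points of iteration $t$, with $V_t:=\infty$ if one of them is infeasible. By (14), $V_t\ge-\tau/4$ for all $t$, and every model satisfies $\tilde\Phi(p_i)\le3\tau/2$.

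Call $t$ *low* if $V_t\le3\tau/2$. If $V_t$ is finite and $t$ is not low, the selected model has $\hat\Phi(p_i)<\hat\Phi(y)$. Then $a^T(p_i-y)<0$ for all $i$, and in particular $a\neq 0$. By Proposition 1, every iteration that is not low keeps the points $p_i$ inside the ellipsoid and reduces its volume by the factor $e^{-1/(32n)}$.

If $E(c,B)$ contains all the $p_i$, Lemma 3 gives

$$|B^{-1}(w-c)|\le4n\big(1+\psi(w)/\tau\big)\qquad\text{for all }w\in\mathcal W.\tag{15}$$

By (13) the right side is at most $14n\Delta/\tau$. By (3), the volume of such an ellipsoid is at least $(\rho^k/(14n^2))^n$ times the initial volume. The choice of $M$ therefore forces a low iteration. Let $t_0$ be the first one.

Since $V_{t_0}-\min_tV_t\le7\tau/4$, we have $q_{t_0}\le\min_tq_t+2$. So the index $t$ selected in Step 3 satisfies $t\le t_0$, and its ellipsoid $E(z_j,B)$ satisfies (15). Moreover $q_t\le q_{t_0}+2$, so $V_t\le V_{t_0}+3\tau\le9\tau/2$. By (14), all its test points have $\psi\le7\tau$. Taking their convex hull gives

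$$E\big(z_j,B/(2n^{3/2})\big)\subset\{w\in\mathcal W:\psi(w)\le7\tau\}.\tag{16}$$

Together with (13), this proves (12).

*The new anchor.* Suppose $\tau\ge\varepsilon$. Then $h\le15\tau$ on the set in (16). By (13) and (15), $|B^{-1}(w-z_j)|\le8n(\tau+h(w))/\tau$. Hence, for

$$\delta:=\frac{\tau}{16n^{5/2}(\tau+h(w))},$$

the point $z':=z_j-\delta(w-z_j)$ lies in the ellipsoid of (16). Lemma 1 gives $\|R(z')\|_{L^2}\le16\nu\tau$. By (10),

$$\|\ell_{z_j}(w)\|_{L^2}\le\nu(\tau+h(w))+16\nu\tau/\delta\le A\nu(\tau+h(w)).\qquad∎$$

**Theorem 1.** *Let Assumptions 1 and 2 and condition (7) hold. With probability at least $1-\gamma$, the bounds (12) hold for every $j\le k$ with $\varepsilon_{j-1}\ge\varepsilon$. This remains true if some stages use more than $N$ samples in Step 1.*

*Proof.* Lemma 2 applies to each batch. Starting from the $\Delta$-anchor $z_0$, apply Lemma 4 inductively. The total failure probability is at most $\gamma/2$. A larger batch only reduces the bound on $X$ in the proof of Lemma 4. ∎

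### A. Rate of convergence

Theorem 1 says nothing about stages that start below the statistical accuracy, and the algorithm does not know which stages these are. Step 4 deals with them.

**Theorem 2.** *Let Assumptions 1 and 2 and condition (7) hold, and let $\Delta\rho^k\le\varepsilon$. Then $h(\hat w)\le52\varepsilon$ with probability at least $1-\gamma$.*

*In particular, run Algorithm 1 with $\rho=N^{-1/12}$. It uses at most $2k^2N$ samples. It achieves $h(\hat w)\le\varepsilon$ with probability at least $1-\gamma$ for each $\varepsilon\in(0,\Delta]$ such that*

$$N\ge C\log(2k/\gamma)\,N^*(\varepsilon)+(2nkL/\gamma)^C,\qquad k\ge\frac{12\log(52\Delta/\varepsilon)}{\log N}.\tag{17}$$

*Proof.* Write $h_i:=h(z_i)$. There are at most $k^2$ batches in Steps 1 and 4, so Lemma 2 holds for all of them except with probability $\gamma/4$. The exceptional events of Lemma 4 add $\gamma/4$. Let $r\ge1$ be the first index with $\varepsilon_r\le\varepsilon$. Then (12) gives $h_r\le15\varepsilon$.

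By Lemma 1 and Chebyshev's inequality, every average of $R(z_i)$ that occurs in Step 4 is within $(\varepsilon+h_i)/8$ of $h_i$, except with probability $64k^2\nu^2/N\le\gamma/4$. Combining this with (8),

$$|D_{ij}-(h_i-h_j)|\le\tfrac14(2\varepsilon+h_i+h_j).$$

If $\hat w=z_i$, it follows that

$$\tfrac34h_i-\tfrac54h_r-\tfrac12\varepsilon\le D_{ir}\le\max_jD_{rj}\le\tfrac54h_r+\tfrac12\varepsilon.$$

Hence $h_i\le52\varepsilon$.

For the second statement, apply the first with $\varepsilon/52$. We have $N^*(\varepsilon/52)\le52^2N^*(\varepsilon)$, because $S_{\varepsilon/52}\subset S_\varepsilon$. Since $\rho^{-6}=\sqrt N$, (17) implies (7). ∎

Suppose that $N^*(\varepsilon)\ge(2nL)^C$ and $\Delta/\varepsilon\le N^*(\varepsilon)^p$ for some fixed $p$. Then $k$ can be taken constant, and at fixed confidence the method uses $O_p(N^*(\varepsilon))$ samples.

Theorem 1 also recovers the exact constant of stochastic Newton, without differentiability.

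**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $F(w)-\frac12w^THw$ is convex for some $H\succ0$, and put $V:=\operatorname{tr}(H^{-1}\Sigma)$. Let the last stage use a batch of size $T:=\lceil N/\sqrt\rho\,\rceil$. Assume the second inequality of (7), and assume that*

$$1\le\frac{N\varepsilon_{k-1}}{2C_0\log(2k/\gamma)V}\le\rho^{-1/4}.$$

*Then the $k$ stages use at most $(1+2k\sqrt\rho)T$ samples. With probability at least $1-\gamma$,*

$$|z_k-w^*|_H\le|\bar\xi_k|_{H^{-1}}+C\rho^{1/8}\sqrt{\log(2k/\gamma)\,V/T},\qquad\text{where }\mathbb E|\bar\xi_k|_{H^{-1}}^2=V/T.$$

*Proof.* Since $h(w)\ge\frac12|w-w^*|_H^2$, we have $N^*(\varepsilon)\le2V/\varepsilon$. So Theorem 1 applies with $\varepsilon=\varepsilon_{k-1}$. Let $w^\circ$ minimize $\Psi_k$. Strong convexity and (12) give $|z_k-w^\circ|_H^2\le14\rho\varepsilon_{k-1}$. Adding the quadratic growth inequalities of $h$ and $\Psi_k$ gives $|w^\circ-w^*|_H^2\le-\bar\xi_k^T(w^\circ-w^*)$, and hence $|w^\circ-w^*|_H\le|\bar\xi_k|_{H^{-1}}$. ∎

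Unlike Theorem 2, this corollary needs the scalar $V$ to be known within the large factor $\rho^{-1/4}$. It does not need $H$.

## IV. Lower bounds

### A. Optimality at every problem

No lower bound can hold for a single distribution, because an estimator could always return its optimum. As in the local theory of Hájek and Le Cam [5], we perturb $P$ at the scale of its own sampling fluctuations.

Write $N^*:=N^*(\varepsilon)$ and $\xi=\Sigma^{1/2}u$, with $u$ isotropic in the range of $\Sigma$. Put $U:=(N^*)^{1/20}$, and let $\tilde u$ be $u\mathbf 1\{|u|\le U\}$ minus its mean. For a constant $K$, put $\sigma:=K/\sqrt{N^*}$ and draw $a\sim\mathcal N(0,\sigma^2I)$ in the range of $\Sigma$. Define

$$dP_a:=(1+a^T\tilde u)\,dP\quad\text{if }|a|\le\sigma\sqrt U,\qquad P_a:=P\quad\text{otherwise}.\tag{18}$$

Let $F_a$ be the objective in (1) under $P_a$.

**Theorem 3.** *There are absolute constants $c,C,K$ with the following property. Let Assumptions 1 and 2 hold and let $N^*(\varepsilon)\ge(2nL)^C$. Every estimator $\hat w\in\mathcal W$ based on at most $cN^*(\varepsilon)$ samples from $P_a$ satisfies*

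$$\Pr\Big(F_a(\hat w)-\min_{\mathcal W}F_a>\varepsilon\Big)\ge\frac25.$$

*The probability is over $a$ and the samples. The estimator may know $P$ and $f$, and may store all the samples.*

*Proof.* See Appendix A. ∎

### B. Necessity of the second evaluation

**Theorem 4.** *There is an absolute constant $c$ such that the following holds for all large $n$ and all $N$ with $1/c\le N\le\exp(cn^{1/6})$. There are $\varepsilon>0$ and a random problem on the unit ball that always satisfies Assumptions 1 and 2 with*

$$L=2,\qquad\Delta/\varepsilon\le n,\qquad N^*(\varepsilon)\le N.$$

*On this problem, every algorithm that evaluates each sample once and uses at most $cn^{1/6}N$ samples has $h(\hat w)>\varepsilon$ with probability at least $0.9$.*

*Proof.* See Appendix B. ∎

Algorithm 1 solves the same problems with $O(N)$ samples once $N\ge n^C$. In [1] the second gradient on each sample serves to keep the curvature matrix positive definite. Theorem 4 shows that a second evaluation is also necessary for the guarantee of Theorem 2, even with unlimited memory and computation.

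## V. Support vector machines

Let $\theta=(x,y)$ with $x\in\mathbb R^n$ and $y\in\{-1,1\}$, and consider

$$f(w,\theta)=\frac\lambda2|w|^2+l(yx^Tw),\qquad\lambda\ge0,$$

where $l$ is the hinge loss or the logistic loss.

**Proposition 2.** *Suppose that $\|x^Tv\|_{L^4}\le L_0\|x^Tv\|_{L^2}<\infty$ for all $v$. Suppose also that each label has conditional probability at least $p>0$ given $x$. Then Assumption 2 holds with $L=3L_0/\sqrt p$.*

*Proof.* We have $g^*=\lambda w^*-s_y(x)\,yx$ with $s_y(x)\in[0,1]$. Moreover $s_1(x)+s_{-1}(x)\ge1$. For the hinge loss this holds because one label has margin below one, and for the logistic loss it is an equality.

Given $x$, the two values of $v^Tg^*$ therefore differ by at least $|x^Tv|$. This gives $|v|_\Sigma^2\ge(p/2)\,\mathbb E(x^Tv)^2$. Since $l$ is 1-Lipschitz, we also have

$$\|\xi^Tv\|_{L^4}\le2\|x^Tv\|_{L^4},\qquad\|f(w,\theta)-f(w^*,\theta)-h(w)\|_{L^4}\le2\|x^T(w-w^*)\|_{L^4}.$$

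Combining these bounds proves the claim. ∎

The constant $L$ does not depend on $\lambda$ or on the condition number of the features. The features need not have a density, so $F$ may have no Hessian at $w^*$, and its minimizer need not be unique. The distributions (18) define classification problems with the same loss. Theorems 2 and 3 thus identify the local sample complexity of each such problem beyond the burn-in, and show that one pass attains it.

## VI. Conclusions

The statistical benefit of knowing the curvature can be obtained in one pass on any convex problem that satisfies a fourth moment condition. The general form of the Newton rate is the Gaussian width (2). Two evaluations per sample attain it, and one evaluation per sample cannot.

Three questions remain. We have not optimized the degree of the burn-in in (7). We do not know the best dependence on the number of stages when the relative accuracy is superpolynomial in the sample size. We also do not know whether a BFGS update can replace (6).

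## Appendix A: Proof of Theorem 3

We may assume that the estimator is deterministic and uses exactly $T:=\lfloor cN^*\rfloor$ samples. We choose $K$ first and $c$ second. The symbol $o(1)$ denotes a quantity bounded by a fixed polynomial in $n$ and $L$ times a fixed negative power of $N^*$. Such quantities are as small as we wish when the constant $C$ of the theorem is large.

Put $[b]:=\|\Sigma^{1/2}b\|_\varepsilon$ and $r:=\sigma\sqrt U$. Then $\mathbb E[a]=K$, where $[a]$ is this seminorm of $a$, and $[b]\le2\sqrt{N^*}|b|$ for all $b$.

Since $\mathbb E|u|^4\le n^2L^4$, the matrices $J:=\mathbb E(u\tilde u^T)$ and $J':=\mathbb E(\tilde u\tilde u^T)$ are within $2n^2L^4/U^2$ of $I$ in operator norm. Consequently, for $|b|\le r$,

$$[Jb-b]+[J'b-b]=o(1),\qquad|b^T\tilde u|\le2\sigma U^{3/2}=o(1).\tag{19}$$

In particular, (18) defines a probability distribution.

*A symmetric event.* From the samples define

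$$s:=\sum_i\tilde u_i,\qquad Q:=\sum_i\tilde u_i\tilde u_i^T,\qquad\mu:=\frac{s}{T+\sigma^{-2}},\qquad a':=2\mu-a.$$

Let $\mathcal G$ be the event that

$$|a|\le r,\qquad|a'|\le r,\qquad r^2\|Q-TI\|\le\tfrac1{100},\qquad[\mu]\le\tfrac14,\qquad[a-\mu]\ge6.$$

For fixed samples, $\mathcal G$ is invariant under the reflection $a\mapsto a'$. We show that $\Pr(\mathcal G)\ge0.96$.

Given $a$ with $|a|\le r$, the vector $s$ has mean $TJ'a$ and covariance between $TI/2$ and $2TI$. Markov's inequality shows that $|a|$ and $|\mu|$ are at most $r/3$ with probability $1-o(1)$. Also,

$$r^2\,\mathbb E\big(\|Q-TI\|\,\big|\,a\big)\le\sigma^2U\Big(O(Tn^2L^4/U^2)+4U^2\sqrt T\Big)=o(1).$$

So the first three conditions hold with probability $1-o(1)$.

Any seminorm of a centered Gaussian vector is below $t$ times its mean with probability at most $Ct$ [20]. Choose $K$ so that $[a]\ge7$ with probability at least $0.99$.

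By Markov's inequality, $[a]\le100K$ with probability at least $0.99$. By Bentkus's theorem and Markov's inequality, $[s-TJ'a]\le100\sqrt{2TN^*}$ with probability at least $0.99-o(1)$. On these two events,

$$[\mu]\le\sigma^2[s]\le cK^2(100K+1)+100K^2\sqrt{2c}.$$

Choose $c$ so that this is at most $1/4$. This proves $\Pr(\mathcal G)\ge0.96$.

*The two points are almost equally likely.* For $|a|\le r$, the logarithm of the joint density of $a$ and the samples, relative to Lebesgue measure times $P^{\otimes T}$, is a constant plus

$$-\frac{|a|^2}{2\sigma^2}+\sum_i\log(1+a^T\tilde u_i)=-\frac{|a|^2}{2\sigma^2}+a^Ts-\frac12a^TQa+O\big(T\sigma^3U^{9/2}\big).$$

The last term is $o(1)$. If $Q$ is replaced by $TI$, the other terms are symmetric about $\mu$. Hence on $\mathcal G$ the densities at $a$ and $a'$ are within a factor $1.02$ of each other.

*No output is good for both.* Put $v(w):=\Sigma^{1/2}(w-w^*)$. For $|a|\le r$,

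$$F_a(w)-F_a(w^*)=(Ja)^Tv(w)+\mathbb E\big((1+a^T\tilde u)R(w)\big).$$

Since $R\ge0$, the last term lies between $h(w)/2$ and $3h(w)/2$.

On $\mathcal G$, (19) gives $[J\mu]\le1/2$ and $[J(a-\mu)]\ge5.5$. By (8), the values of $F_a-F_a(w^*)$ and $F_{a'}-F_{a'}(w^*)$ at $\hat w$ sum to at least

$$2(J\mu)^Tv(\hat w)+h(\hat w)\ge-\varepsilon.$$

Both functions have nonpositive minimum. Choose $w\in S_\varepsilon$ with $|(J(a-\mu))^Tv(w)|\ge5.5\varepsilon$. Since $a'-\mu=-(a-\mu)$, one of the two functions is at most $(-5.5+0.5+1.5)\varepsilon=-3.5\varepsilon$ at $w$.

The two excess risks of $\hat w$ therefore sum to at least $2.5\varepsilon$, and one of them exceeds $\varepsilon$. The failure probability is at least $0.96/2.02>2/5$. ∎

## Appendix B: Proof of Theorem 4

We combine a chain of hidden directions, as in Nemirovski's construction [21], with a penalty that makes the sublevel sets thin.

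*The problem.* Put

$$q:=\lfloor n^{1/6}\rfloor,\qquad\eta:=\frac1{16q^{3/2}},\qquad\zeta:=\frac\eta{4q},\qquad\lambda^2:=\frac{576\eta^2n}N,\qquad\varepsilon:=\frac\lambda{4\sqrt q}.$$

Let $v_1,\dots,v_q$ be uniformly random orthonormal vectors. For $0\le j\le q$ define

$$\omega_j(w):=\max\{u^Tw:|u|\le1,\ |v_i^Tu|\le\zeta\text{ for }i\le j\},$$

$$F_j(w):=\lambda\Big(\max_{1\le i\le j}(-v_i^Tw-3\eta i)+\omega_j(w)/\eta\Big),$$

where the maximum over $i$ is omitted for $j=0$. The sample functions are

$$f(w,\theta):=F_q(w)+\xi^Tw+\theta_0.$$

Here $\xi\sim\mathcal N(0,I)$, and $\theta_0$ is an independent centered Gaussian. Assumptions 1 and 2 hold with $L=2$ and $\Sigma=I$.

If the variance of $\theta_0$ is large enough, the value returned by a single evaluation can be simulated from the returned gradient, with arbitrarily small error in total variation. We may therefore assume that the algorithm sees only gradients.

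At $q^{-1/2}\sum_iv_i$ the objective is at most $-3\lambda/(4\sqrt q)$. If $|v_q^Tw|\le\eta$, it is at least $-4\eta q\lambda=-\lambda/(4\sqrt q)$. Hence

$$|v_q^Tw|\le\eta\quad\Longrightarrow\quad h(w)\ge2\varepsilon.\tag{20}$$

On the unit ball the maximum over $i$ is at least $-2/\sqrt q$. Also, $\omega_q(w)$ is at least the distance from $w$ to the span of the $v_i$. Since $F_q\le0$ on $S_\varepsilon$, this distance is at most $2\eta/\sqrt q$ there. For large $n$ we have $q\le\eta\sqrt n$, and so

$$\sqrt{N^*(\varepsilon)}\le\frac{2\sqrt q+4\eta\sqrt{n/q}}\varepsilon=\frac{8q+16\eta\sqrt n}\lambda\le\sqrt N.$$

We can take $\Delta=\lambda(4+1/\eta)\le80q^2\varepsilon\le n\varepsilon$.

*The subgradients.* We specify a maximizer $u_j(w)$ in the definition of $\omega_j(w)$. If $w$ lies in the span of $v_1,\dots,v_j$, take $\zeta\sum_{i\le j}\operatorname{sign}(v_i^Tw)v_i$, with $\operatorname{sign}0=0$. Otherwise, clip the coordinates of $sw$ along $v_1,\dots,v_j$ to $[-\zeta,\zeta]$, where $s>0$ is chosen to make the result a unit vector. The optimality conditions show that this is the maximizer. Note that $s\ge1$ when $|w|\le1$.

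As a subgradient of $F_j$ use $G_j(w):=\lambda(-v_i+u_j(w)/\eta)$, with $i$ the first maximizing index. Put $x_j(w):=|v_j^Tu_{j-1}(w)|$. The following hold on the unit ball.

1. We have $|v_j^Tw|\le x_j(w)$. This is because $s\ge1$, or else both sides vanish.
2. If $j\geq 2$, $x_{j-1}(w)\le\eta$ and $x_j(w)\le\zeta$, then $G_j(w)=G_{j-1}(w)$. Indeed, $u_j(w)=u_{j-1}(w)$, and by item 1 the affine piece $j$ lies strictly below the piece $j-1$.
3. If $x_j(w)\le\eta$, then $|G_j(w)-G_{j-1}(w)|\le5\lambda$. Indeed, if $u_j(w)\neq u_{j-1}(w)$, both are unit vectors. Their components in the span of $v_1,\dots,v_j$ have norms at most $\eta/4$ and $\sqrt2\eta$. Their remaining components are positive multiples of one vector. So their distance is at most $3\eta$.

*Each direction takes order $N$ samples to find.* Put $T_1:=\lfloor\eta^2n/(200\lambda^2)\rfloor=\lfloor N/115200\rfloor$. Fix the algorithm's random seed and count its output as a final query. For small $c$, we may assume that it makes exactly $qT_1$ queries.

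Let *run $j$* be the execution in which the answers are $G_j(w)+\xi$. All runs use the same noise vectors. Let $\pi_j$ be the probability that one of the first $jT_1$ queries of run $j$ has $x_j(w)>\eta$, and put $\pi_0:=0$.

Given $v_1,\dots,v_{j-1}$, run $j-1$ is independent of $v_j$. By concentration on the sphere, that run contains a query with $x_j(w)>t$ with probability at most

$$\delta(t):=2qT_1e^{-nt^2/4}.$$

By item 2, runs $j-1$ and $j$ receive the same first $(j-1)T_1$ answers, except with probability $\pi_{j-1}+\delta(\zeta)$.

Consider a hybrid run that uses $G_{j-1}$, with one exception. For queries number $(j-1)T_1+1$ through $jT_1$, it uses $G_j$ whenever $x_j(w)\le\eta$. By item 3, its likelihood ratio with respect to run $j-1$ has second moment at most

$$e^{25\lambda^2T_1}\le e^{n\eta^2/8}.$$

By the Cauchy–Schwarz inequality, the hybrid contains a query with $x_j(w)>\eta$ with probability at most $(e^{n\eta^2/8}\delta(\eta))^{1/2}$.

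Outside the exceptional event above, the first $jT_1$ queries of the hybrid and of run $j$ agree up to and including the first such query. Therefore

$$\pi_j\le\pi_{j-1}+2qT_1e^{-n\zeta^2/4}+\sqrt{2qT_1}\,e^{-n\eta^2/16}.$$

We have $n\eta^2\ge n\zeta^2\ge q/4096$ and $T_1\le\exp(cn^{1/6})$. For small $c$ and large $n$, summing over $j$ gives $\pi_q\le0.05$. Item 1 and (20) complete the proof. ∎

## References

[1] A. Mokhtari and A. Ribeiro, "RES: Regularized stochastic BFGS algorithm," arXiv:1401.7625, 2014.

[2] N. Schraudolph, J. Yu and S. Günter, "A stochastic quasi-Newton method for online convex optimization," AISTATS, 2007.

[3] L. Bottou and Y. LeCun, "On-line learning for very large data sets," *Appl. Stoch. Models Bus. Ind.*, 2005.

[4] B. Polyak and A. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, 1992.

[5] J. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, 2021.

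[6] D. Davis, D. Drusvyatskiy and L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation," *Ann. Statist.*, 2024.

[7] R. Frostig, R. Ge, S. Kakade and A. Sidford, "Competing with the empirical risk minimizer in a single pass," COLT, 2015.

[8] C. J. Li, W. Mou, M. Wainwright and M. Jordan, "ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm," COLT, 2022.

[9] L. Jiang and A. Pananjady, "Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?" arXiv:2603.25657, 2026.

[10] A. Juditsky and Y. Nesterov, "Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization," *Stochastic Systems*, 2014.

[11] Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty, "Local minimax complexity of stochastic convex optimization," NeurIPS, 2016.

[12] P. Bartlett, O. Bousquet and S. Mendelson, "Local Rademacher complexities," *Ann. Statist.*, 2005.

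[13] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NeurIPS, 2013.

[14] M. Jordan, J. Lee and Y. Yang, "Communication-efficient distributed statistical inference," *J. Amer. Statist. Assoc.*, 2019.

[15] W. Niemiro, "Asymptotics for M-estimators defined by convex minimization," *Ann. Statist.*, 1992.

[16] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[17] R. T. Rockafellar and R. Wets, "On the interchange of subdifferentiation and conditional expectation for convex functionals," *Stochastics*, 1982.

[18] V. Bentkus, "On the dependence of the Berry–Esseen bound on dimension," *J. Statist. Plann. Inference*, 2003.

[19] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, 2008.

[20] R. Latała, "On the equivalence between geometric and arithmetic means for log-concave measures," in *Convex Geometric Analysis*, Cambridge University Press, 1999.

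[21] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.
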